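\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{FT}{Feldman theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\n}{\mathbf{n}}

\begin{document}

\noindent{\Large\bf On the stability of the Li--Zheng theorem in total variation}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Let $\xi_1,\dots,\xi_4$ be independent random variables with nonvanishing characteristic functions, let $\xi_2$ and $\xi_3$ be identically distributed, and let $L_1=\xi_1+a_2\xi_2+a_3\xi_3$, $L_2=b_2\xi_2+b_3\xi_3+\xi_4$, where the coefficients are nonzero. The Li--Zheng theorem, in the form due to G.~Feldman, gives three conditions on the coefficients, under each of which the distribution of $(L_1,L_2)$ determines those of the $\xi_j$ up to shift. We find out when uniqueness can be strengthened to a total variation estimate that is uniform over distributions whose characteristic functions have modulus at least $c$, where $0<c<1$. For real-valued and rational-valued random variables the answer is as follows. If $a_2b_3\ne a_3b_2$, a Lipschitz estimate holds for every $c$. If $a_2b_3=a_3b_2$ and $|a_2|\ne|a_3|$, uniform stability fails for every $c$. If $a_2=a_3$ and $b_2=b_3$, the estimate is Lipschitz for $c>1/2$, is H\"older with exact exponent $1/2$ for $c=1/2$, and fails for $c<1/2$. The first two statements also hold for $p$-adic random variables, and the first holds modulo an odd prime. In the second case, for rational coefficients and integer-valued random variables, a bound on second moments restores stability, with a modulus of exact order $\eps\ln(1/\eps)$.

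\medskip

\noindent{\bf Mathematics Subject Classification.} 60E10, 62E10, 39B82, 43A10.

\noindent{\bf Keywords.} Kotlarski lemma, Li--Zheng theorem, stability, total variation, Wiener--Pitt phenomenon.

\section{Introduction}

I.~Kotlarski \cite{K} observed that the distributions of three independent real-valued random variables with nonvanishing characteristic functions can be recovered, up to shift, from the joint distribution of $\xi_1-\xi_3$ and $\xi_2-\xi_3$. C.R.~Rao \cite{R} studied the same question for two general linear forms. S.~Li and X.~Zheng \cite{LZ} considered the forms
\begin{equation}\label{forms}
L_1=\xi_1+a_2\xi_2+a_3\xi_3,\qquad L_2=b_2\xi_2+b_3\xi_3+\xi_4
\end{equation}
with nonzero coefficients and identically distributed $\xi_2$, $\xi_3$. They proved a uniqueness theorem for random variables with finite second moments. G.~Feldman \cite{F} removed the moment assumption. He also obtained versions of the theorem for the field $\Q_p$ of $p$-adic numbers, the field $\Z(p)$ of residues modulo an odd prime, and the field $\Q$ with the discrete topology. For $\Q$ his result contains the following statement.

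\begin{FT}
Suppose that $\xi_1,\dots,\xi_4$ are independent and take values in $\Q$, that their characteristic functions have no zeros on the character group of $\Q$, and that $\xi_2$, $\xi_3$ have a common distribution. Let the nonzero rational coefficients in \eqref{forms} satisfy one of the conditions
\begin{itemize}
\item[\rm(I)] $a_2b_3\ne a_3b_2$;
\item[\rm(II)] $a_2b_3=a_3b_2$ and $|a_2|\ne|a_3|$;
\item[\rm(III)] $a_2b_3=a_3b_2$ and $a_2=a_3$.
\end{itemize}
Then the distributions of all $\xi_j$ can be recovered up to shift from the distribution of $(L_1,L_2)$.
\end{FT}

On $\R$ the same is true if $a_2b_2\ne-a_3b_3$ is added to (I). On $\Q_p$ it is true under (I) or (II), with the $p$-adic norm in (II), and on $\Z(p)$ it is true under (I). See \cite[Theorems 2.2, 3.2, 4.1, and 4.3]{F}.

We ask how far these uniqueness theorems can be strengthened to stability theorems. Throughout, $X$ is one of the four fields above, $Y$ is the character group of its additive group, and $a_2,a_3,b_2,b_3$ are nonzero elements of $X$. For $0<c<1$ let $\PP_c$ be the class of distributions $\mu$ on $X$ such that
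$$
|\hat\mu(y)|\ge c,\quad y\in Y.
$$
For $X=\Q$ and $X=\Z(p)$ the group $Y$ is compact, so every distribution with nonvanishing characteristic function lies in some $\PP_c$. For $\R$ and $\Q_p$ this is a genuine restriction, since it forces $\mu$ to have an atom. It is satisfied, for example, by every compound Poisson distribution.

Let $\|\cdot\|$ be the total variation norm and let $E_x$ be the unit mass at $x$. Put
$$
d(\mu,\nu)=\tfrac12\|\mu-\nu\|,\qquad d_*(\mu,\nu)=\inf_{x\in X}d(\mu,\nu*E_x).
$$
Let $P$ be the distribution of $(L_1,L_2)$ when the independent random variables $\xi_j$ have distributions $\mu_j$, and let $P'$ be its distribution when they have distributions $\nu_j$. For $0<\eps\le1$ define the \emph{modulus of stability}
$$
\omega_c(\eps)=\sup\Big\{\max_j d_*(\mu_j,\nu_j):\ \mu_j,\nu_j\in\PP_c,\ \mu_2=\mu_3,\ \nu_2=\nu_3,\ d(P,P')\le\eps\Big\}.
$$
Uniform stability means that $\omega_c(\eps)\to0$ as $\eps\to0$. Although conditions (I)--(III) lead to the same uniqueness statement, their moduli are quite different. For $X=\R$ and $X=\Q$ we obtain the following behaviour of $\omega_c(\eps)$ for fixed $c$ as $\eps\to0$.
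$$
\begin{array}{c|ccc}
 & 0<c<1/2 & c=1/2 & 1/2<c<1\\ \hline
\text{(I)} & \asymp\eps & \asymp\eps & \asymp\eps\\
\text{(II)} & \ge 1-c & =1/2 & =1-c\\
\text{(III)} & \ge 1-2c & \asymp\sqrt\eps & \asymp\eps
\end{array}
$$
The first two rows also hold for $\Q_p$. For $c\ge1/2$ the number $1-c$ is the $d_*$-diameter of the whole class $\PP_c$. Thus under (II), in the worst case, knowing $P$ to any prescribed positive accuracy does not reduce the uncertainty at all. Under (I) we prove $\omega_c(\eps)\le200c^{-5}\eps$ for all four fields and all coefficients. For the three infinite fields we show that the exponent $5$ cannot be replaced by a number less than $3$; the best exponent is left open.

Let us mention the closest earlier work. Quantitative forms of Kotlarski's lemma occur in statistics \cite{LV,KO}, where characteristic functions and densities are estimated under moment and smoothness assumptions. D.~Belomestny \cite{B} studied when one linear form in identically distributed random variables determines their distribution. Instability in total variation of another characterization theorem, that of Cram\'er with identically distributed summands, was shown in \cite{BCG}. We do not know of earlier uniform total variation estimates for the Kotlarski lemma or the Li--Zheng theorem.

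The number $1/2$ is familiar from the quantitative study of the Wiener--Pitt phenomenon \cite{WP}. The conditions $\|\mu\|\le1$ and $|\hat\mu|\ge c$ do not in general bound the norm of a convolution inverse of $\mu$ when $c\le1/2$. See N.~Nikolski \cite{N}, and see \cite{OW,O} for the range $c>1/2$. Our examples use a finite version of measures with mutually singular convolution powers, a classical device of that theory (see \cite[Chapter 5]{Ru}). The same phenomenon prevents us from proving the first row of the table by division in the measure algebra. Instead, we restrict measures on $X^2$ to lines, where only the square sums of the atoms of approximate inverses matter.

The article is arranged as follows. Section 2 contains lemmas on the classes $\PP_c$. Section 3 treats condition (I), and Section 4 treats conditions (II) and (III). In Section 5 we return to the moment assumption of Li and Zheng. It is superfluous for uniqueness, but for integer-valued random variables and rational coefficients a bound on second moments restores stability.

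\section{Characteristic functions separated from zero}

We write $(x,y)$ for the value of $y\in Y$ at $x\in X$. The group $Y$ is a vector space over $X$, with $(ax,y)=(x,ay)$. For a finite real measure $\gamma$ on $X$ put $\hat\gamma(y)=\int(x,y)\,d\gamma(x)$. If $s$ is an element of $X$ or of $X^2$, then $\gamma^{(s)}$ denotes the image of $\gamma$ under $x\mapsto xs$. Put
$$
\bar\gamma=\gamma^{(-1)},\qquad \|\gamma\|_2=\Big(\sum_{x\in X}\gamma(\{x\})^2\Big)^{1/2}.
$$
The first lemma is a standard consequence of Wiener's formula for atoms.

\begin{lemma}\label{wiener}
Every finite real measure $\gamma$ on $X$ satisfies $\inf|\hat\gamma|\le\|\gamma\|_2\le\sup|\hat\gamma|$. If $\hat\gamma\ge0$, then $|\gamma(\{x\})|\le\gamma(\{0\})$ for all $x\in X$.
\end{lemma}

\begin{proof}
Let $w_n$ be the uniform distribution on $[-n,n]$ if $Y=\R$, on $p^{-n}\Z_p$ if $Y=\Q_p$, and on $Y$ if $Y$ is compact. Then $\int(x,y)\,dw_n(y)\to0$ for $x\ne0$. By dominated convergence,
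$$
\gamma(\{x\})=\lim_{n\to\infty}\int\hat\gamma(y)\overline{(x,y)}\,dw_n(y).
$$
This gives the second assertion. For the first, apply the formula to $\gamma*\bar\gamma$ at $x=0$.
\end{proof}

In particular, each $\mu\in\PP_c$ has an atom of mass at least $\|\mu\|_2^2\ge c^2$. For $c\ge1/2$ more is true. The largest atoms of complex measures are studied in \cite{OW}, where it is noted that the bound below fails for such measures.

\begin{lemma}\label{atom}
Let $c\ge1/2$. Then each $\mu\in\PP_c$ has an atom of mass at least $c$. Consequently, $d_*(\mu,\nu)\le1-c$ for all $\mu,\nu\in\PP_c$.
\end{lemma}

\begin{proof}
Let $\alpha\ge\beta\ge0$ be the two largest point masses of $\mu$, located at $x_1\ne x_2$. The measure $\gamma=\mu*\bar\mu-c^2E_0$ has $\hat\gamma\ge0$. By Lemma \ref{wiener},
$$
\alpha\beta\le\gamma(\{x_1-x_2\})\le\gamma(\{0\})\le\alpha^2+\beta(1-\alpha)-c^2.
$$
Thus $c^2\le\alpha^2+\beta(1-2\alpha)$. If $\alpha<1/2$, this gives $c^2\le\alpha(1-\alpha)<1/4$, a contradiction. Hence $\alpha\ge1/2$, and then $c^2\le\alpha^2$. To obtain the last assertion, shift the largest atoms of $\mu$ and $\nu$ to the same point.
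\end{proof}

The next lemma is the source of our examples. Let $S\subset X$ be finite, and let $\n=(n_s)_{s\in S}$ be a family of nonnegative integers with sum $|\n|$. For a distribution $\rho$, denote by $\rho_\n$ the convolution of the distributions $(\rho^{(s)})^{*n_s}$, $s\in S$. In particular, $\rho_{\mathbf 0}=E_0$.

\begin{lemma}\label{free}
Let $X$ be $\R$, $\Q_p$, or $\Q$. Let $S\subset X$ be finite with $S\cap(-S)=\emptyset$, let $N$ be a positive integer, and let $\delta>0$. There is a finitely supported distribution $\rho$ on $\Z\subset X$ with $\hat\rho\ge0$ such that any two convex combinations
$$
\mu=\sum_{|\n|\le N}\alpha_\n\rho_\n,\qquad \nu=\sum_{|\n|\le N}\beta_\n\rho_\n
$$
satisfy $d_*(\mu,\nu)\ge\frac12\sum_\n|\alpha_\n-\beta_\n|-\delta$.
\end{lemma}

\begin{proof}
1. Fix an integer $M\ge4N^2/\delta$. Let $\Omega\subset X[z]$ be the finite set of polynomials
\begin{equation}\label{poly}
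\sum_{i=1}^m s_i(z^{I_i}-z^{J_i}),\qquad 0\le m\le N,\quad s_i\in S,\quad I_i,J_i\in\{1,\dots,M\}.
\end{equation}
Since $\Z$ is an infinite subset of $X$, there is an integer $T$ for which $F\mapsto F(T)$ is injective on $\Omega-\Omega$. It is then injective on $\Omega$ as well.

Now let all $I_i$, $J_i$ be independent and uniformly distributed on $\{1,\dots,M\}$. Define $\rho$ as the distribution of $T^{I_1}-T^{J_1}$. Clearly $\hat\rho\ge0$. The distribution $\rho_\n$ is that of $F_\n(T)$, where $F_\n$ is the random polynomial \eqref{poly} in which each $s\in S$ occurs $n_s$ times among the $s_i$.

2. Let $G_\n$ be the set of values $F(T)$ of those $F\in\Omega$ which have, for every $s\in S$, exactly $n_s$ coefficients equal to $s$. These sets are pairwise disjoint. If all the exponents in $F_\n$ are distinct, then $F_\n(T)\in G_\n$, because $S\cap(-S)=\emptyset$. Hence $\rho_\n(G_\n)\ge1-2N^2/M\ge1-\delta/2$. Evaluating $\mu-\nu$ on the union of the sets $G_\n$ with $\alpha_\n>\beta_\n$, we get
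$$
d(\mu,\nu)\ge\tfrac12\sum_\n|\alpha_\n-\beta_\n|-\delta.
$$

3. Let $x\ne0$. Either $\mu$ and $\nu*E_x$ are mutually singular, or $x=H(T)$ for some nonzero $H\in\Omega-\Omega$. In the second case choose a power $z^l$ that occurs in $H$. Let $G$ be the set of values $F(T)$ of those $F\in\Omega$ in which $z^l$ does not occur. By the choice of $T$, the sets $G$ and $G+x$ are disjoint. Both $\mu(G)$ and $\nu(G)$ are at least $1-2N/M$. So in either case $d(\mu,\nu*E_x)\ge1-4N/M\ge1-\delta$.
\end{proof}

We will use the following special case twice. Given $N$, take $\rho$ from Lemma \ref{free} with $S=\{1\}$, with $2N$ in place of $N$, and with $\delta=1/N$. Put
\begin{equation}\label{pi}
\pi_0=\frac1N\sum_{i=1}^N\rho^{*2i},\qquad \pi_1=\frac1N\sum_{i=1}^N\rho^{*(2i-1)},\qquad \sigma=\pi_0-\pi_1.
\end{equation}
Then $\hat\pi_0,\hat\pi_1\ge0$ and
\begin{equation}\label{tel}
\pi_0+\pi_1=(E_0+\rho)*\pi_1,\qquad
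\|(E_0+\rho)*\sigma\|=\frac1N\|\rho^{*(2N+1)}-\rho\|\le\frac2N.
\end{equation}

\section{Linear forms with nonproportional coefficients}

In this section condition (I) holds. Put $(a_1,b_1)=(1,0)$, $(a_4,b_4)=(0,1)$, and
$$
e_j=(a_j,b_j)\in X^2,\qquad l_j(u,v)=a_ju+b_jv,\quad u,v\in Y.
$$
Any two of the vectors $e_1,\dots,e_4$ form a basis of $X^2$. This is the only property of the coefficients that we use, so the four indices play the same role. We have
$$
P=\mu_1^{(e_1)}*\mu_2^{(e_2)}*\mu_3^{(e_3)}*\mu_4^{(e_4)},\qquad
\hat P(w)=\prod_{j=1}^4\hat\mu_j(l_j(w)),\quad w\in Y^2.
$$

We first solve approximately the functional equation that underlies \cite{F}. Item 1 of the proof follows the finite difference computation in \cite[Theorem 3.2]{F}. Item 2 is the usual averaging argument for approximate characters; compare \cite{Ka}.

\begin{lemma}\label{ulam}
Let $f_1,\dots,f_4$ be bounded continuous functions on $Y$ with $f_j(0)=1$ and $f_j(-y)=\overline{f_j(y)}$. Suppose that $F(w)=\prod_jf_j(l_j(w))$ satisfies
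$$
|F(w)-1|\le\eta\le1/100,\quad w\in Y^2.
$$
Then there are $x_j\in X$ such that $\sum_jx_je_j=0$ and $|f_j(y)-(x_j,y)|\le40\eta$ for all $y\in Y$ and all $j$.
\end{lemma}

\begin{proof}
1. Since the $f_j$ are bounded and $|F|\ge0.99$, each $|f_j|$ is bounded away from zero. For a complex number $z\ne0$ let $\Lambda(z)$ be the least modulus of a logarithm of $z$. Then $\Lambda(zz')\le\Lambda(z)+\Lambda(z')$, $\Lambda(1/z)=\Lambda(z)$, and $\Lambda(F(w))\le2\eta$.

Write $f=f_1$ and fix $u,v\in Y$. Choose $w_2,w_3,w_4\in Y^2$ such that $l_i(w_i)=0$ and
$$
l_1(w_2)=u,\qquad l_1(w_3)=v,\qquad l_1(w_4)=-v.
$$
Apply to $F$ the three operations $G(w)\mapsto G(w+w_i)/G(w)$, and put $w=0$. The functions $f_2,f_3,f_4$ cancel. The result is a product of eight values of $F^{\pm1}$, so
\begin{equation}\label{quad}
\Lambda\left(\frac{f(u)^2|f(v)|^2}{f(u+v)f(u-v)}\right)\le16\eta.
\end{equation}
Taking $u=v$, we see that the bounded function $\theta=\ln|f|$ satisfies $|4\theta(u)-\theta(2u)|\le16\eta$. Therefore $\sup|\theta|\le16\eta/3$.

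Put $g=f/|f|$. By \eqref{quad}, the value of $\Lambda$ at each of $g(u+v)g(u-v)/g(u)^2$ and $g(2u)/g(u)^2$ is at most $16\eta$. Since $2\ne0$ in $X$, every pair $s,t\in Y$ has the form $u+v$, $u-v$. Hence
$$
\frac{g(s)g(t)}{g(s+t)}=e^{i\beta(s,t)},\qquad \beta(s,t)\in[-32\eta,32\eta].
$$

2. The identity
$$
\beta(s,t)+\beta(s+t,r)=\beta(t,r)+\beta(s,t+r)
$$
holds modulo $2\pi$, and it holds exactly because $128\eta<2\pi$. Apply a translation invariant mean on the bounded functions of $r\in Y$. If $b(s)$ is the mean of $\beta(s,\cdot)$, we obtain $\beta(s,t)=b(s)+b(t)-b(s+t)$ and $|b|\le32\eta$.

Thus $\chi=ge^{-ib}$ is a homomorphism of $Y$ into the circle. It maps a neighbourhood of zero into the open right half-plane, and so it is continuous. By Pontryagin duality, $\chi(y)=(x_1,y)$ for some $x_1\in X$. Moreover, $\Lambda(f/\chi)\le|\theta+ib|\le33\eta$, whence $|f-\chi|\le e^{33\eta}-1\le40\eta$.

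The elements $x_2,x_3,x_4$ are obtained in the same way. The character $w\mapsto\prod_j(x_j,l_j(w))$ of $Y^2$ has $\Lambda\le4\cdot33\eta+2\eta<\pi/2$ everywhere. It is therefore trivial, which means that $\sum_jx_je_j=0$.
\end{proof}

Lemma \ref{ulam} controls characteristic functions in the uniform norm. The main step is to pass from this norm to total variation. In the following theorem no two random variables need be identically distributed.

\begin{theorem}\label{th1}
Let $X$ be $\R$, $\Q_p$, $\Q$, or $\Z(p)$, with $p\ne2$ in the last case, and let $a_2b_3\ne a_3b_2$. If $\mu_1,\dots,\mu_4\in\PP_c$ and $\nu_1,\dots,\nu_4$ are arbitrary distributions on $X$, then
$$
\max_jd_*(\mu_j,\nu_j)\le200\,c^{-5}\,d(P,P').
$$
In particular, $\omega_c(\eps)\le200c^{-5}\eps$.
\end{theorem}

\begin{proof}
1. Put $\eps=d(P,P')$. We may assume that $\eps\le c^5/200$. The functions $f_j=\hat\nu_j/\hat\mu_j$ satisfy the hypotheses of Lemma \ref{ulam} with $\eta=2\eps c^{-4}$. Replace $\nu_j$ by $\nu_j*E_{-x_j}$. Since $\sum_jx_je_j=0$, this does not change $P'$. We now have
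\begin{equation}\label{h}
|\hat\nu_j/\hat\mu_j-1|\le h,\qquad h=80\eps c^{-4}.
\end{equation}
By symmetry it suffices to estimate $d(\mu_1,\nu_1)$.

2. For a finite real measure $R$ on $X^2$ put
$$
[R]=\sup_{z\in X^2}|R|(z+Xe_1).
$$
Thus $[R]$ is the supremum of the variation of $R$ over lines parallel to $e_1$. It is a seminorm, and $[R*R']\le\|R\|\,[R']$. We claim that for distinct $i,j\in\{2,3,4\}$ and finite real measures $\gamma,\gamma'$ on $X$,
\begin{equation}\label{slice}
[\gamma^{(e_i)}*\gamma'^{(e_j)}]\le\|\gamma\|_2\|\gamma'\|_2.
\end{equation}
Indeed, the condition $xe_i+x'e_j\in z+Xe_1$ has the form $x'=sx+r$ with $s\ne0$. By Fubini's theorem, the $|\gamma|\times|\gamma'|$-measure of the set of such pairs $(x,x')$ is
$$
\int|\gamma'|(\{sx+r\})\,d|\gamma|(x)=\sum_x|\gamma(\{x\})|\,|\gamma'(\{sx+r\})|.
$$
The Cauchy--Schwarz inequality gives \eqref{slice}.

3. Fix a positive integer $n$ and put $\delta=(1-c^2)^n$. For $j=2,3$ define
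$$
\gamma_j=\bar\mu_j*\sum_{i=0}^{n-1}(E_0-\mu_j*\bar\mu_j)^{*i},
$$
and let $\Gamma=\gamma_2^{(e_2)}*\gamma_3^{(e_3)}$. We have $\hat\gamma_j\hat\mu_j=1-(1-|\hat\mu_j|^2)^n\in[1-\delta,1]$, so $|\hat\gamma_j|\le1/c$. The norms $\|\gamma_j\|$ may be very large. Nevertheless, Lemma \ref{wiener} and \eqref{slice} give $[\Gamma]\le c^{-2}$, and hence
\begin{equation}\label{s1}
[(P'-P)*\Gamma]\le2\eps c^{-2}.
\end{equation}

Let $m$ be the largest mass of an atom of $\mu_4$ or $\nu_4$. Then $m\ge c^2$, and both $\|\mu_4\|_2$ and $\|\nu_4\|_2$ are at most $\sqrt m$. Write $\nu_j*\gamma_j=E_0+\tau_j$ for $j=2,3$. By \eqref{h}, $|\hat\tau_j|\le h+\delta$, and so $\|\tau_j\|_2\le h+\delta$. We have
$$
P'*\Gamma-\nu_1^{(e_1)}*\nu_4^{(e_4)}
=\nu_1^{(e_1)}*\nu_4^{(e_4)}*\big(\tau_2^{(e_2)}+\tau_3^{(e_3)}+\tau_2^{(e_2)}*\tau_3^{(e_3)}\big).
$$
Apply \eqref{slice} to the three terms, using the pairs $(\tau_2,\nu_4)$, $(\tau_3,\nu_4)$, and $(\tau_2,\tau_3)$. The remaining factors have norm $1$, so
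\begin{equation}\label{s2}
[P'*\Gamma-\nu_1^{(e_1)}*\nu_4^{(e_4)}]\le2(h+\delta)\sqrt m+(h+\delta)^2.
\end{equation}
The same argument for the $\mu_j$ gives
\begin{equation}\label{s3}
[P*\Gamma-\mu_1^{(e_1)}*\mu_4^{(e_4)}]\le2\delta\sqrt m+\delta^2.
\end{equation}
Combining \eqref{s1}--\eqref{s3} and letting $n\to\infty$, we obtain
\begin{equation}\label{s4}
[\nu_1^{(e_1)}*\nu_4^{(e_4)}-\mu_1^{(e_1)}*\mu_4^{(e_4)}]\le2\eps c^{-2}+2h\sqrt m+h^2.
\end{equation}

4. For real $\alpha,\beta$, comparison of total masses shows that $|\beta-\alpha|\le\|\beta\nu_1-\alpha\mu_1\|$. By the triangle inequality,
\begin{equation}\label{mass}
\max\{|\alpha|,|\beta|\}\,d(\mu_1,\nu_1)\le\|\beta\nu_1-\alpha\mu_1\|.
\end{equation}
The variation of the measure in \eqref{s4} on the line $xe_4+Xe_1$ equals $\|\nu_4(\{x\})\nu_1-\mu_4(\{x\})\mu_1\|$. Choose $x$ at which the mass $m$ is attained. By \eqref{mass}, the left side of \eqref{s4} is at least $m\,d(\mu_1,\nu_1)$. Since $m\ge c^2$ and $h/c=80\eps c^{-5}\le2/5$, we conclude that
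$$
d(\mu_1,\nu_1)\le2\eps c^{-4}+2h/c+(h/c)^2\le(2+160+32)\eps c^{-5}.
$$
The theorem is proved.
\end{proof}

The linear dependence on $\eps$ cannot be improved, and the constant has to grow at least like $c^{-3}$.

\begin{proposition}\label{pr1}
Let $X$ be $\R$, $\Q_p$, or $\Q$, and let $a_2b_3\ne a_3b_2$. Then for all $0<c<1$ and $0<\eps\le1$,
$$
\omega_c(\eps)\ge\min\{1-c,\ (8c)^{-3}\eps\}.
$$
\end{proposition}

\begin{proof}
Let $0<t\le1-c$, and take $\rho,\pi_0,\pi_1,\sigma$ as in \eqref{pi}. The distributions
$$
\mu_1=(1-t)E_0+t\pi_0,\qquad \nu_1=(1-t)E_0+t\pi_1
$$
belong to $\PP_c$, and $d_*(\mu_1,\nu_1)\ge t-1/N$ by Lemma \ref{free}. We will find $\mu\in\PP_c$ such that the choice $\mu_j=\nu_j=\mu$, $j=2,3,4$, gives
\begin{equation}\label{goal}
d(P,P')\le(8c)^3t+2/N.
\end{equation}
Since $t$ and $N$ are arbitrary, this will prove the proposition. If $c\ge1/8$, we can take $\mu=E_0$. Assume that $c<1/8$.

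Let $j\mapsto j'$ be a cyclic permutation of $\{2,3,4\}$, and write $e_1=r_je_j+s_je_{j'}$. Put $\kappa=(E_0+\rho)/2$. Then $\hat\kappa\ge1/2$, and $\|\sigma*\kappa\|\le1/N$ by \eqref{tel}.

Let $D$ be the finite set of elements $-r_jx$, where $j=2,3,4$ and $x$ lies in the support of $\kappa$. Let $\beta_0$ be the distribution of $\sum_{z\in D}U_zz$, where the $U_z$ are independent and uniform on $\{1,\dots,2N\}$. Then $\beta=\beta_0*\bar\beta_0$ satisfies $\hat\beta\ge0$ and $\|\beta*E_z-\beta\|\le1/N$ for $z\in D$. The measure
$$
\kappa^{(s_je_{j'})}*\beta^{(e_j)}=\sum_x\kappa(\{x\})\,E_{xe_1}*(\beta*E_{-r_jx})^{(e_j)}
$$
therefore differs from $\kappa^{(e_1)}*\beta^{(e_j)}$ by at most $1/N$ in norm. It follows that
\begin{equation}\label{kill}
\|\sigma^{(e_1)}*\kappa^{(s_je_{j'})}*\beta^{(e_j)}\|\le3/N,\quad j=2,3,4.
\end{equation}

Now put
$$
\mu=\kappa^{(s_2)}*\kappa^{(s_3)}*\kappa^{(s_4)}*\big(8cE_0+(1-8c)\beta\big).
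$$
Then $\hat\mu\ge c$. In the product $P-P'=t\sigma^{(e_1)}*\mu^{(e_2)}*\mu^{(e_3)}*\mu^{(e_4)}$, expand the three factors that contain $\beta$. We get a convex combination of eight measures. The one without $\beta$ has weight $(8c)^3$ and norm at most $2t$. Each of the others has a factor of the form \eqref{kill}, and so has norm at most $3/N$. This proves \eqref{goal}.
\end{proof}

\begin{remark}
For $t=1/2$ the distributions $\mu_1$, $\nu_1$, and $\kappa$ above lie in $\PP_{1/2}$. As $N\to\infty$, we have $d_*(\mu_1,\nu_1)\to1/2$, while $d(\mu_1*\kappa,\nu_1*\kappa)\to0$. Thus for $c\le1/2$ one summand cannot be recovered from a sum in a uniformly stable way, even when the distribution of the other is known. By Theorem \ref{th1}, two linear forms recover four unknown distributions in the same class with a Lipschitz estimate.
\end{remark}

\begin{remark}
For Kotlarski's lemma these arguments give the exact dependence on $c$ as $\eps\to0$. Take $\mu_4=\nu_4=E_0$, which is Kotlarski's setting up to linear changes of variables, and drop the condition of identical distribution. Denote the resulting modulus by $\tilde\omega_c$. For $X=\R$, $\Q_p$, or $\Q$, and for $\eps\le c^3/200$, we have
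$$
\min\{1-c,\ (4c)^{-2}\eps\}\le\tilde\omega_c(\eps)\le2c^{-2}\eps+(80c^{-3}\eps)^2.
$$
For the lower bound, repeat the proof of Proposition \ref{pr1} with $\{2,3\}$ in place of $\{2,3,4\}$ and $4c$ in place of $8c$. For the upper bound, note that now $x_4=0$ and \eqref{h} holds with $h=80\eps c^{-3}$. By \eqref{slice}, the restriction of $P'*\Gamma$ to $Xe_1$ differs from $(1+\tau_2(\{0\})+\tau_3(\{0\}))\nu_1^{(e_1)}$ by at most $(h+\delta)^2$ in norm. It remains to use \eqref{s1}, \eqref{s3}, and \eqref{mass}, and to let $\delta\to0$.
\end{remark}

\section{Linear forms with proportional coefficients}

From now on $a_2b_3=a_3b_2$, $\mu_2=\mu_3=\mu$, and $\nu_2=\nu_3=\nu$. Put $k=a_2/a_3$. Then
$$
(L_1,L_2)=\xi_1(1,0)+(k\xi_2+\xi_3)(a_3,b_3)+\xi_4(0,1).
$$
The two possible distributions of $k\xi_2+\xi_3$ are
$$
\lambda=\mu^{(k)}*\mu,\qquad \lambda'=\nu^{(k)}*\nu.
$$

\begin{lemma}\label{red}
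If $\mu_1,\mu,\mu_4\in\PP_c$, then each of $d_*(\mu_1,\nu_1)$, $d_*(\lambda,\lambda')$, and $d_*(\mu_4,\nu_4)$ is at most $200c^{-10}d(P,P')$. If $\mu_1=\nu_1=\mu_4=\nu_4=E_0$, then $d(P,P')=d(\lambda,\lambda')$.
\end{lemma}

\begin{proof}
The distributions $\mu_1,\lambda,\mu_4$ belong to $\PP_{c^2}$. Add a fourth summand that is identically zero, with the coefficient vector $(a_3,-b_3)$, and apply Theorem \ref{th1}. The second assertion is obvious.
\end{proof}

So $\xi_1$ and $\xi_4$ are always recovered stably. In the examples below we take $\mu_1=\nu_1=\mu_4=\nu_4=E_0$. We first show that under condition (II) the uniqueness theorem has no uniform stability version, however close $c$ is to $1$.

\begin{theorem}\label{th2}
Let $X$ be $\R$, $\Q_p$, or $\Q$, and let condition {\rm(II)} hold, with the $p$-adic norm if $X=\Q_p$. Then
$$
\omega_c(\eps)\ge1-c
$$
for all $0<c<1$ and $0<\eps\le1$. If $c\ge1/2$, equality holds.
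\end{theorem}

\begin{proof}
Fix $N$. Since the norm of $k$ is not $1$, the set $S=\{1,k,\dots,k^{2N-1}\}$ has $2N$ elements and does not meet $-S$. Take $\rho$ from Lemma \ref{free} with $\delta=1/N$. Put $q=c^{1/N}$ and
$$
\theta_i=qE_0+(1-q)\rho^{(k^i)},\quad i=0,1,\dots,2N.
$$
Define
\begin{equation}\label{chain}
\mu=\theta_0*\theta_2*\dots*\theta_{2N-2},\qquad \nu=\theta_1*\theta_3*\dots*\theta_{2N-1}.
\end{equation}
Since $\hat\theta_i\ge q$, we have $\mu,\nu\in\PP_c$. Expand $\mu$ and $\nu$ as convex combinations of the $\rho_\n$, $|\n|\le N$. The only index that occurs in both expansions is $\n=\mathbf 0$, and it has weight $c$ in each. Hence $d_*(\mu,\nu)\ge1-c-1/N$.

On the other hand, $\theta_i^{(k)}=\theta_{i+1}$, and so
\begin{equation}\label{ends}
\lambda-\lambda'=(\theta_0-\theta_{2N})*\theta_1*\theta_2*\dots*\theta_{2N-1}.
\end{equation}
Thus $d(P,P')\le1-c^{1/N}$, which tends to zero as $N\to\infty$. This proves the lower bound. The upper bound for $c\ge1/2$ is given by Lemma \ref{atom}.
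\end{proof}

Under condition (III) we have $k=1$, and the problem is to extract a convolution square root.

\begin{lemma}\label{root}
Let $X$ be $\R$ or $\Q$, let $c\ge1/2$, and let $\mu,\nu\in\PP_c$. Then
$$
d_*(\mu^{*2},\nu^{*2})\ge d_*(\mu,\nu)^2+2(2c-1)\,d_*(\mu,\nu).
$$
\end{lemma}

\begin{proof}
By Lemma \ref{atom} we may shift $\mu$ and $\nu$ so that both have mass at least $c$ at zero. Put $t=d(\mu,\nu)$. Then $d_*(\mu,\nu)\le t\le1-c$, and it suffices to show that
\begin{equation}\label{sq}
d(\mu^{*2},\nu^{*2}*E_x)\ge t^2+2(2c-1)t,\quad x\in X.
\end{equation}

1. Let $x=0$. Write $\mu=cE_0+\kappa+\sigma_+$ and $\nu=cE_0+\kappa+\sigma_-$, where $\sigma_+-\sigma_-$ is the Jordan decomposition of $\mu-\nu$. The measures $\sigma_\pm$ have mass $t$, and $\kappa\ge0$ has mass $1-c-t$. We have
$$
\mu^{*2}-\nu^{*2}=2c(\mu-\nu)+2\kappa*(\mu-\nu)+\sigma_+^{*2}-\sigma_-^{*2}.
$$
The norm of this measure is at least $4ct-4(1-c-t)t-2t^2=2t^2+4(2c-1)t$. This gives \eqref{sq}.

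2. Let $x\ne0$. For both fields the functions $z\mapsto e^{izy}$, $y\in\R$, are characters of $X$. So we may use the ordinary characteristic functions $\hat\mu(y)$, $\hat\nu(y)$ on $\R$. They have no zeros and have nonnegative real parts. Their principal arguments are therefore continuous and bounded. Hence the function $xy+2\arg\hat\nu(y)-2\arg\hat\mu(y)$ takes the value $\pi$ at some $y\in\R$. At this point
$$
|\hat\mu(y)^2-e^{ixy}\hat\nu(y)^2|=|\hat\mu(y)|^2+|\hat\nu(y)|^2\ge2c^2.
$$
So the left side of \eqref{sq} is at least $c^2$. The right side is at most $(1-c)(3c-1)=c^2-(2c-1)^2$.
\end{proof}

\begin{theorem}\label{th3}
Let $X$ be $\R$ or $\Q$, let condition {\rm(III)} hold, and let $0<\eps\le1$.
\begin{enumerate}
\item If $0<c<1/2$, then $\omega_c(\eps)\ge1-2c$.
\item If $1/2\le c<1$, then $\frac13W\le\omega_c(\eps)\le AW$, where $A$ is an absolute constant and
$$
W=\min\Big\{1-c,\ \sqrt\eps,\ \frac{\eps}{2c-1}\Big\}.
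$$
For $c=1/2$ the last term in the minimum is omitted.
\end{enumerate}
\end{theorem}

\begin{proof}
1. We begin with the lower bounds. Let $0<t\le1-c$, take $\rho,\pi_0,\pi_1,\sigma$ as in \eqref{pi}, and put
$$
\mu=cE_0+(1-c-t)\rho+t\pi_0,\qquad \nu=cE_0+(1-c-t)\rho+t\pi_1.
$$
Then $\hat\mu,\hat\nu\ge c$, and $d_*(\mu,\nu)\ge t-1/N$ by Lemma \ref{free}. We have $\mu-\nu=t\sigma$, and the first identity in \eqref{tel} gives
$$
\mu+\nu=2(2c-1+t)E_0+(E_0+\rho)*\big(2(1-c-t)E_0+t\pi_1\big).
$$
Convolving these two expressions and using the estimate in \eqref{tel}, we get
$$
d(P,P')=d(\mu^{*2},\nu^{*2})\le2t\,|2c-1+t|+2/N.
$$
Letting $N\to\infty$, we see that $\omega_c(\eps)\ge t$ whenever $2t|2c-1+t|<\eps$. For $c<1/2$ we take $t=1-2c$. For $c\ge1/2$ we take $t=W/3$, which is admissible because $2t(2c-1)+2t^2\le\frac23\eps+\frac29\eps<\eps$.

2. Let $c\ge1/2$ and put $A=200\cdot2^{10}$. Consider any distributions admissible in the definition of $\omega_c(\eps)$. By Lemma \ref{atom}, all $d_*(\mu_j,\nu_j)$ are at most $1-c$. By Lemma \ref{red}, $d_*(\mu_j,\nu_j)\le A\eps$ for $j=1,4$. Since $\eps\le\sqrt\eps$ and $2c-1\le1$, these two distances are at most $AW$. Finally, Lemmas \ref{red} and \ref{root} give
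$$
d_*(\mu,\nu)^2+2(2c-1)\,d_*(\mu,\nu)\le A\eps.
$$
Each term on the left is at most $A\eps$, and hence $d_*(\mu,\nu)\le AW$.
\end{proof}

\section{Integer-valued random variables}

Let $X=\Q$. The examples in Section 4 have finite supports, and a common dilation of all the random variables changes neither the distances nor membership in $\PP_c$. So these examples can be placed in $[-1,1]$, and they can also be placed in $\Z$. Thus neither a bound on moments nor integrality alone restores stability. We show that together they do.

For $B>0$ define $\omega_{c,B}(\eps)$ in the same way as $\omega_c(\eps)$, with the additional requirement that all $\mu_j$, $\nu_j$ are concentrated on $\Z$ and have second moments at most $B$.

\begin{theorem}\label{th4}
Let $X=\Q$, $0<c<1$, and $B>0$. Then, as $\eps\to0$,
$$
\omega_{c,B}(\eps)\asymp
\begin{cases}
\eps\ln(1/\eps)&\text{under condition {\rm(II)}},\\
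\eps&\text{under condition {\rm(III)}}.
\end{cases}
$$
The implied constants depend only on $c$, $B$, and $k=a_2/a_3$.
\end{theorem}

\begin{proof}
Interchanging $\xi_2$ and $\xi_3$ if necessary, assume that $|k|\ge1$. Write $k=r/s$ with coprime integers $r$ and $s>0$. We denote by $C$ various constants depending only on $c,B,k$, and we assume that $\eps$ is small in terms of these parameters. In this proof characteristic functions are the ordinary ones on $\R$, and $\exp$ denotes the convolution exponential.

1. Consider distributions admissible in the definition of $\omega_{c,B}(\eps)$. The function $\hat\mu$ is $2\pi$-periodic and continuously differentiable, and $|\hat\mu'/\hat\mu|\le\sqrt B/c$. Its continuous logarithm vanishing at zero has the form $imy+\sum_n\alpha_ne^{iny}$, where $m\in\Z$. Parseval's identity for $\hat\mu'/\hat\mu$ gives $\sum_nn^2|\alpha_n|^2\le B/c^2$. By the Cauchy--Schwarz inequality,
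\begin{equation}\label{tail}
\sum_{|n|\ge R}|\alpha_n|\le CR^{-1/2},\quad R\ge1.
\end{equation}
The measure $\alpha=\sum_n\alpha_nE_n$ has total mass zero, so $\|\alpha\|\le C$. We have $\mu=E_m*\exp\alpha$. Similarly, $\nu=E_{m'}*\exp\beta$, where $\beta$ has the same properties. Putting $\tau=\beta-\alpha$, we obtain
\begin{equation}\label{exp}
d_*(\mu,\nu)\le\tfrac12\|\exp\alpha-\exp\beta\|\le C\|\tau\|.
\end{equation}

2. By Lemma \ref{red}, the distances $d_*(\mu_1,\nu_1)$ and $d_*(\mu_4,\nu_4)$ are at most $C\eps$, and there is $x\in\Q$ with
$$
\|\nu^{(r)}*\nu^{(s)}*E_x-\mu^{(r)}*\mu^{(s)}\|\le C\eps.
$$
Since $\eps$ is small, $x$ is an integer. The measure $\mu^{(r)}*\mu^{(s)}$ has a convolution inverse of norm at most $e^{2\|\alpha\|}$. Convolving with it, we get
$$
\|E_{x'}*\exp\theta-E_0\|\le C\eps,\qquad \theta=\tau^{(r)}+\tau^{(s)},
$$
for some $x'\in\Z$. The logarithmic series gives $E_{x'}*\exp\theta=\exp\theta_0$ with $\|\theta_0\|\le C\eps$ and $\hat\theta_0(0)=0$. The continuous function $ix'y+\hat\theta(y)-\hat\theta_0(y)$ takes values in $2\pi i\Z$ and vanishes at zero, so it is identically zero. Since $\hat\theta$ and $\hat\theta_0$ are bounded, $x'=0$ and $\theta=\theta_0$. After dilation by $1/s$ we obtain
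\begin{equation}\label{lin}
\|\tau+\tau^{(k)}\|\le C\eps.
\end{equation}
Under (III) we have $k=1$, and \eqref{exp} and \eqref{lin} give the required upper bound.

Under (II) we have $|k|>1$. Iterating \eqref{lin} gives $\|\tau-(-1)^N\tau^{(k^N)}\|\le CN\eps$. The measure $\tau^{(k^N)}$ vanishes on the set $0<|x|<|k|^N$. Hence the variation of $\tau$ on this set is at most $CN\eps$. Using \eqref{tail} for $\alpha$ and $\beta$, and the fact that $\tau$ has total mass zero, we find
$$
\|\tau\|\le C\big(N\eps+|k|^{-N/2}\big).
$$
The choice $N=\lceil2\ln(1/\eps)/\ln|k|\rceil$ and \eqref{exp} give the required upper bound.

3. It remains to prove the lower bounds. We again take $\mu_1=\nu_1=\mu_4=\nu_4=E_0$. Under (III) it suffices to take $\mu=E_0$ and $\nu=(1-\eps/2)E_0+(\eps/2)E_1$.

Under (II) we have $|r|\ge2$. Put
$$
N=\Big\lfloor\frac{\ln(1/\eps)}{8\ln|r|}\Big\rfloor,\qquad x_i=r^is^{2N-i},\qquad \theta_i=(1-\eps)E_0+\eps E_{x_i},\quad 0\le i\le2N.
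$$
The $x_i$ are distinct nonzero integers of modulus at most $|r|^{2N}$. Define $\mu$ and $\nu$ by \eqref{chain} with these $\theta_i$. Their characteristic functions have modulus at least $1-2N\eps\ge c$. Their second moments are at most
$$
N\eps\,(N|r|^{2N})^2\le N^3\sqrt\eps\le B.
$$
Since $\theta_i^{(k)}=\theta_{i+1}$, formula \eqref{ends} holds and gives $d(P,P')\le\eps$.

The measure $\mu-\nu$ differs from $\eps\sum_{i=0}^{2N-1}(-1)^iE_{x_i}$ by $O(N^2\eps^2)$ in norm. Hence $d(\mu,\nu)\ge N\eps/2$. For $x\ne0$, comparison of the masses at zero gives $d(\mu,\nu*E_x)\ge1-2N\eps$. Therefore $\omega_{c,B}(\eps)\ge N\eps/2$, and the theorem is proved.
\end{proof}

Theorem \ref{th1} and Proposition \ref{pr1} give the exact order of $\omega_c(\eps)$ in $\eps$ under condition (I), but not in $c$. This leaves the following problem.

\medskip

\textit{Let $X=\Q$ and $a_2b_3\ne a_3b_2$. What is the infimum of the exponents $\gamma$ for which $\omega_c(\eps)\le Cc^{-\gamma}\eps$ holds with a constant $C$ independent of $c$ and $\eps$?}

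\medskip

By the results of Section 3, this infimum lies between $3$ and $5$.

\begin{thebibliography}{99}

\bibitem{B} D.~Belomestny, Constraints on distributions imposed by properties of linear forms. ESAIM Probab. Stat. {\bf 7} (2003), 313--328.

\bibitem{BCG} S.G.~Bobkov, G.P.~Chistyakov, F.~G\"otze, Stability problems in Cram\'er-type characterization in case of i.i.d. summands. Theory Probab. Appl. {\bf 57} (2013), 568--588.

\bibitem{F} G.~Feldman, On the Li--Zheng theorem. arXiv:2404.10916 (2024).

\bibitem{Ka} D.~Kazhdan, On $\varepsilon$-representations. Israel J. Math. {\bf 43} (1982), 315--323.

\bibitem{K} I.~Kotlarski, On characterizing the gamma and the normal distribution. Pacific J. Math. {\bf 20} (1967), 69--76.

\bibitem{KO} D.~Kurisu, T.~Otsu, On the uniform convergence of deconvolution estimators from repeated measurements. Econometric Theory {\bf 38} (2022), 172--193.

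\bibitem{LZ} S.~Li, X.~Zheng, A generalization of Lemma 1 in Kotlarski (1967). Statist. Probab. Lett. {\bf 165} (2020), 108814.

\bibitem{LV} T.~Li, Q.~Vuong, Nonparametric estimation of the measurement error model using multiple indicators. J. Multivariate Anal. {\bf 65} (1998), 139--165.

\bibitem{N} N.~Nikolski, In search of the invisible spectrum. Ann. Inst. Fourier {\bf 49} (1999), 1925--1998.

\bibitem{O} P.~Ohrysko, Norm-controlled inversion in measure algebras. arXiv:2609.27714 (2026).

\bibitem{OW} P.~Ohrysko, M.~Wasilewski, Inversion problem in measure and Fourier--Stieltjes algebras. arXiv:1808.06225 (2018).

\bibitem{R} C.R.~Rao, Characterization of probability laws by linear functions. Sankhy\=a Ser. A {\bf 33} (1971), 265--270.

\bibitem{Ru} W.~Rudin, Fourier Analysis on Groups. Interscience, New York, 1962.

\bibitem{WP} N.~Wiener, H.R.~Pitt, On absolutely convergent Fourier--Stieltjes transforms. Duke Math. J. {\bf 4} (1938), 420--436.

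\end{thebibliography}

\end{document}
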